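# Quantum Advantages in All $(n,d)\mapsto1$ Random Access Codes, and Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,d)\mapsto1$ random access code, a word of $n$ letters from an alphabet of size $d$ is encoded in one $d$-level system, and the receiver guesses one randomly chosen letter. Ambainis, Kravchenko, Sazim, Bae and Rai determined the optimal classical success probability and conjectured that a quantum system always does better. We prove the conjecture for all $n,d\ge2$, using two measurements. We then compare the classical optimum with the optimum over all quantum strategies. For fixed $d$, the gap is of order $n^{-1/2}$. When $n\to\infty$ and $n=o(\sqrt d)$, it is $(1+o(1))/(2\sqrt d)$. When $d\to\infty$ and $n\ge d^{1-o(1)}$, majority encoding is asymptotically optimal even among quantum strategies. For every sufficiently large $d$, the supremum over $n$ of the ratio of quantum to classical success probability lies between $1.11$ and $1.12$.

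## 1. Introduction

Once a task is known to benefit from quantum resources, it is natural to ask for which parameters it does so, and by how much. Random access codes (RACs) are among the oldest such tasks [1, 2]. In an $(n,d)\mapsto1$ RAC, Alice compresses $n$ letters from an alphabet of size $d$ into one $d$-level system, and Bob tries to recover a letter whose position Alice does not know. We write $\overline P_{cl}$ and $\overline P_Q$ for the optimal classical and quantum average success probabilities.

The binary case was studied in Ref. [3], where a quantum advantage of order $n^{-1/2}$ was found. Larger alphabets were considered in Ref. [4]. Ambainis, Kravchenko, Sazim, Bae and Rai [5] proved that *majority-encoding-identity-decoding* (MEID) is classically optimal; see also Ref. [6]. They constructed a quantum protocol with two measurements, which beats MEID for $n\le4$ and in finitely many further cases checked by computer. They conjectured that an advantage exists for all $(n,d)$.

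Less is known about $\overline P_Q$. For $n=2$ it equals $\frac12(1+d^{-1/2})$ [7], and any two incompatible bases give an advantage [8]. The best general upper bound that we know is due to de Vicente [9] and to Farkas, Miklin and Tavakoli [10]:
$$\overline P_Q\le\min\Big\{\frac1d\Big(1+\frac{d-1}{\sqrt n}\Big),\ \frac1n\Big(1+\frac{n-1}{\sqrt d}\Big)\Big\}.\tag{1}$$
It leaves room for a ratio $\overline P_Q/\overline P_{cl}$ as large as $d^{1/2-o(1)}$. Recent work on optimal codes [11, 12] concerns binary letters encoded in several qubits. Very large quantum advantages are known for other prepare-and-measure tasks [13].

In this work we settle the conjecture and determine the size of the advantage in several regimes. All upper bounds allow arbitrary measurements.

- For all $n,d\ge2$, two measurements suffice to beat $\overline P_{cl}$ (Theorem 1). For fixed $d$, $\overline P_Q-\overline P_{cl}=\Theta(n^{-1/2})$ (Theorem 2).
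- If $d\to\infty$ and $n\ge d^{1-o(1)}$, then $(\overline P_Q-1/d)/(\overline P_{cl}-1/d)\to1$ (Theorem 3).
- If $n\to\infty$ and $n=o(\sqrt d)$, then $\overline P_Q-\overline P_{cl}=(1+o(1))/(2\sqrt d)$ (Theorem 4).
- As $d\to\infty$, the scaled gap $n(\overline P_Q-\overline P_{cl})$ stays bounded away from zero at each threshold $n\asymp d^{1-1/m}$, $m=2,3,\dots$. It tends to zero below the first threshold and between consecutive ones (Theorem 5).
- For all sufficiently large $d$, $1.11<\sup_n\overline P_Q/\overline P_{cl}<1.12$ (Theorem 6).

Section 2 describes the scenario and the standard tools we use, and Section 3 estimates the classical value. Section 4 proves the quantum advantage. Section 5 treats the optimal quantum value. We compare with earlier bounds in Section 6 and conclude in Section 7. One lemma is proved in Appendix A.

## 2. Random Access Codes

Let $n,d\ge2$ and $X=\{0,\dots,d-1\}$. Alice receives a uniformly random word $x\in X^n$. Bob receives a uniformly random position $j$ and must guess $x_j$. The parties may share randomness but not entanglement. By linearity, shared randomness does not increase the average success probability.

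A quantum decoding consists of POVMs $\{\Pi^j_a\}_{a\in X}$ on $\mathbb C^d$, one for each $j$. Put
$$M_j=\Pi^j_{x_j},\qquad S_I=\sum_{j\in I}M_j,\qquad S=\sum_{j=1}^nM_j.$$
The random matrices $M_j$ are independent, with $0\le M_j\le\mathbb 1$ and $\mathbb EM_j=\mathbb 1/d$. Alice's optimal encoding is a top eigenvector of $S$, and it succeeds with probability $\mathbb E\|S\|/n$.

Let $L$ be the number of occurrences of a most frequent letter of $x$. The optimality of MEID [5] says that $\overline P_{cl}=\mathbb EL/n$. We work with the scaled values
$$c=n\overline P_{cl}=\mathbb EL,\qquad q=n\overline P_Q=\max_\Pi\mathbb E\|S\|,$$
and with the parameters
$$\mu=\frac nd,\qquad\beta_m=\frac{n^m}{m!\,d^{m-1}},\qquad h(y)=y\ln\frac y\mu+(n-y)\ln\frac{n-y}{n-\mu}.$$
The function $h$ is convex and increasing on $[\mu,n]$, with $h(\mu)=0$, $h(n)=n\ln d$ and $h(y)\ge y\ln(y/e\mu)$. Let $u\in(\mu,n)$ be the solution of $h(u)=\ln d$. The letters $z,z'$ denote independent standard Gaussians.

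We use five standard facts. In (F3) and (F4), the events $E_I$ are indexed by the $m$-element sets $I$ of positions, and $E_I$ depends only on $(x_i)_{i\in I}$.

**(F1)** *Matrix Chernoff bound* [14], [15, Theorem 5.1]. For $\mu\le y\le n$, $\Pr[\|S\|\ge y]\le d\,e^{-h(y)}$.

**(F2)** Let $Y$ be binomial with parameters $n$ and $1/d$. For integers $\mu\le k<n$, we have $\Pr[Y\ge k]\ge\Pr[z\ge\sqrt{2h(k)}]$ [16] and $\Pr[L<k]\le\Pr[Y<k]^d$ [17].

**(F3)** *Local lemma* [18]. If $\sum_{J:J\cap I\ne\emptyset}\Pr[E_J]\le\delta\le1/4$ for every $I$, then
$$\Pr[\text{no }E_I\text{ occurs}]\ge\exp\Big(-(1+O(\delta))\sum_I\Pr[E_I]\Big).$$
This is the general local lemma with weights $(1+4\delta)\Pr[E_I]$.

**(F4)** *Poisson approximation* [19, Theorem 1]. Fix $m\ge2$ and partition $X$ into blocks of size at most $k$. Suppose that $E_I$ implies that all $x_i$, $i\in I$, lie in one block. If $n\to\infty$ and $n^m(k/d)^{m-1}=O(1)$, then
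$$\Pr[\text{no }E_I\text{ occurs}]=\exp\Big(-\sum_I\Pr[E_I]\Big)+o(1).$$
Indeed, two overlapping events on $r$ positions in total occur together with probability at most $(k/d)^{r-1}$. The two error terms of Ref. [19] are therefore $O(1/n)$ and $O(nk/d)$, and both tend to zero.

**(F5)** If $k$ is a prime power, then $\mathbb C^k$ has $k+1$ mutually unbiased bases (MUBs) [20].

## 3. Optimal classical values

Let $D$ be the diagonal matrix of letter counts of the prefix $x_1\dots x_{n-1}$. Put $\ell=\|D\|$, and let $r$ be the number of letters with count $\ell$. Averaging over the last letter gives
$$c=\mathbb E\,[\ell+r/d].\tag{2}$$
Since $r\ge1$, the quantity $c-\mu$ is nondecreasing in $n$. Counting sets of $m+1$ equal letters gives
$$\mathbb E(L-m)_+\le\beta_{m+1}.\tag{3}$$

The next two lemmas are standard occupancy estimates, in the form we need.

**Lemma 1.** *Fix $m\ge2$ and let $d\to\infty$. If $\beta_m\to\infty$, then $\Pr[L\ge m]\to1$. If $\beta_m\to\beta\in(0,\infty)$, then $c\to m-e^{-\beta}$.*

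*Proof.* If $\beta_m\to\beta\in(0,\infty)$, then (F4) with $k=1$ gives $\Pr[L\ge m]\to1-e^{-\beta}$. Applying this to prefixes, with $\beta$ arbitrarily large, proves the first claim. For the second, note that $\beta_{m-1}\to\infty$ and $\beta_{m+1}\to0$. Hence $\Pr[L\ge m-1]\to1$, and (3) completes the proof. ∎

**Lemma 2.** *As $d\to\infty$, uniformly in $n$,*
$$c-\mu\ge\Big(1-O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)(u-\mu)-1.$$

*Proof.* Put $\theta=1-2\ln\ln d/\ln d$ and $k=\lfloor\mu+\theta(u-\mu)\rfloor$. Since $L\ge\mu$ always, there is nothing to prove if $k\le\mu$. Otherwise convexity gives $h(k)\le\theta\ln d$. By (F2), $\Pr[Y\ge k]=\Omega((\ln d)^{3/2}/d)$, and so $\Pr[L<k]\le1/\ln d$ for large $d$. Therefore $c-\mu\ge(k-\mu)(1-1/\ln d)$. ∎

## 4. Quantum advantage

### 4.1. QRAC with two measurements

Bob measures in the computational basis for the first $n-1$ positions, and in an orthonormal basis $\{|e_a\rangle\}$ for the last one. With the Fourier basis, this is the decoding of Ref. [5]. The case $n=2$ of the following theorem is in Ref. [8].

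**Theorem 1.** *Let $n,d\ge2$, and suppose that some projector $|e_a\rangle\langle e_a|$ is not diagonal. With the optimal encoding, this protocol succeeds with probability strictly greater than $\overline P_{cl}$.*

*Proof.* Fix the prefix, and let $P$ be the projector onto the top eigenspace of $D$. It has rank $r$. Testing on the normalised vector $P|e_a\rangle$ gives
$$\big\|D+|e_a\rangle\langle e_a|\big\|\ge\ell+\|P|e_a\rangle\|^2,\tag{4}$$
and this also holds when $P|e_a\rangle=0$. The average of the right side over $a$ is $\ell+r/d$. By (2), $\mathbb E\|S\|\ge c$.

Now choose $l$ and $a$ with $0<|\langle l|e_a\rangle|<1$. For the prefix $ll\dots l$, the test vector is $|l\rangle$. It is not an eigenvector of $D+|e_a\rangle\langle e_a|$, so (4) is strict for this word. ∎

The test vector in this proof is a superposition of *all* the most frequent letters. In Ref. [5], Alice picks a single letter $l^\star$, which is always most frequent in the prefix, and sends a state in the span of $|l^\star\rangle$ and the Fourier vector $|e_{x_n}\rangle$. It was suggested there that this encoding might always give an advantage. It does not.

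**Proposition 1.** *For $n=\lfloor d^{3/5}\rfloor$ and all sufficiently large $d$, every encoding of this restricted form is strictly worse than MEID.*

*Proof.* Compress $S=D+|e_{x_n}\rangle\langle e_{x_n}|$ to the span, using an orthonormal basis that starts with $|l^\star\rangle$. The diagonal entries are
$$\ell+\frac1d\qquad\text{and}\qquad\frac{n-1-\ell}{d-1}+1-\frac1d\le\frac32.$$
The off-diagonal entry has squared modulus at most $1/d$. If $\ell\ge2$, the top eigenvalue is therefore at most $\ell+3/d$. If $\ell=1$, it is at most $2$, and $\Pr[\ell=1]\le\exp(-\binom{n-1}2/d)=o(1/d)$. So the scaled value is at most $\mathbb E\ell+(3+o(1))/d$.

With probability tending to one, $\ell=2$, and then $r$ is the number of equal pairs in the prefix. That number has mean $(\frac12+o(1))d^{1/5}$ and variance at most its mean. Hence $\mathbb Er\to\infty$, and (2) gives the claim. ∎

### 4.2. Fixed alphabet size

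To obtain an advantage of the optimal order, Bob uses the second basis more often. Fix $\eta\in(0,1)$. Call $\lfloor\eta n\rfloor$ of the positions *special* and the others *ordinary*. For ordinary positions he uses the computational basis. For special ones he replaces $|0\rangle,|1\rangle$ by $(|0\rangle\pm|1\rangle)/\sqrt2$. The case $d=2$ of the order estimate below is in Ref. [3].

**Theorem 2.** *For every fixed $d\ge2$, $\overline P_Q-\overline P_{cl}=\Theta(n^{-1/2})$, with constants depending on $d$. Two measurements attain this order.*

*Proof.* The upper bound follows from (1) and $\overline P_{cl}\ge1/d$.

Let $n_a$ count the letter $a$ in $x$. Let $\Delta$ and $\Delta'$ be the number of zeros minus the number of ones among the ordinary and the special positions, respectively. Then
$$\|S\|=\max\Big\{\tfrac12\big(n_0+n_1+\sqrt{\Delta^2+\Delta'^2}\big),\,n_2,\dots,n_{d-1}\Big\}.$$
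The same expression with $|\Delta+\Delta'|$ in place of the square root equals $L$.

By the central limit theorem, $(\Delta,\Delta')/\sqrt{2\mu}$ tends in law to $(\sqrt{1-\eta}\,z,\sqrt\eta\,z')$. Jointly with it, the vector $(\frac{n_0+n_1}2,n_2,\dots,n_{d-1})$, centred and divided by $\sqrt\mu$, tends to a Gaussian vector $(W_1,\dots,W_{d-1})$. The two limits are uncorrelated, hence independent. Second moments stay bounded, so
$$\frac{\mathbb E\|S\|-c}{\sqrt\mu}\to\mathbb E\,\varphi\Big(\sqrt{(1-\eta)z^2+\eta z'^2}\Big)-\mathbb E\,\varphi(|z|),$$
where $\varphi(s)=\mathbb E\max\{W_1+s/\sqrt2,W_2,\dots,W_{d-1}\}$.

On $[0,\infty)$ the slope of $\varphi$ lies in $[\kappa,1]$, where $\kappa=\Pr[W_1=\max_aW_a]/\sqrt2>0$ does not depend on $\eta$. Comparing both arguments with $\sqrt{1-\eta}\,|z|$, we see that the limit is at least
$$\eta\left(\kappa\,\mathbb E\,\frac{z'^2}{\sqrt{(1-\eta)z^2+\eta z'^2}+\sqrt{1-\eta}\,|z|}-1\right).$$
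Since $\mathbb E|z|^{-1}=\infty$, Fatou's lemma shows that this is positive for small $\eta$. Together with Theorem 1, which covers the finitely many remaining $n$, this proves the lower bound. ∎

## 5. Optimal quantum values

### 5.1. Long words

For long words, the matrix Chernoff bound already matches the classical value.

**Theorem 3.** *As $d\to\infty$, uniformly in $n$,*
$$\overline P_Q-\frac1d\le\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\Big(\overline P_{cl}-\frac1d+\frac1n\Big).$$
*If in addition $\liminf\ln n/\ln d\ge1$, then $q-\mu\sim c-\mu\sim u-\mu$. In particular, $\overline P_Q/\overline P_{cl}\to1$.*

*Proof.* By convexity of $h$ and (F1), $\Pr[\|S\|\ge\mu+\theta(u-\mu)]\le d^{1-\theta}$ for $\theta\ge1$. Integrating gives
$$q-\mu\le(1+1/\ln d)(u-\mu).$$
Lemma 2 now gives the first claim.

For the second, fix $m\ge2$. Eventually $n\ge\lfloor d^{1-1/m}\rfloor$. Lemma 1 and the monotonicity of $c-\mu$ in $n$ give $\liminf(c-\mu)\ge m-1$. As $m$ is arbitrary, $c-\mu\to\infty$, and the additive constant in Lemma 2 is negligible. ∎

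### 5.2. Lemmas for short words

For short words, a few letters carry the whole advantage, and (F1) is too coarse to measure it. We reduce the problem to small groups of positions, bound each group, and then bound the maximum over the groups.

The first reduction uses Gram matrices, as does Ref. [10]. The new step is to square the off-diagonal part before estimating it.

**Lemma 3.** *Let $n\le d$ and $Z_{ij}=\|\sqrt{M_i}\sqrt{M_j}\|$. Then $\mathbb EZ_{ij}^2\le1/d$ for $i\ne j$, and*
$$\mathbb E\|S\|\le1+\mathbb E\max_{i<j}Z_{ij}+2n^{3/4}/\sqrt d.$$

*Proof.* The first claim follows from $Z_{ij}^2\le\operatorname{tr}M_iM_j$.

For positive matrices $A_j$, the sum $\sum_jA_j$ has the same norm as the block matrix $(\sqrt{A_j}\sqrt{A_k})_{j,k}$. Bounding the off-diagonal part by its Hilbert–Schmidt norm gives
$$\Big\|\sum_jA_j\Big\|\le\max_j\|A_j\|+\Big(\sum_{j\ne k}\operatorname{tr}A_jA_k\Big)^{1/2}.\tag{5}$$
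The same block matrix shows that $\|S\|\le1+\|G\|$, where $G_{ij}=\sqrt{M_i}\sqrt{M_j}$ for $i\ne j$ and $G_{ii}=0$.

The blocks of $G^2$ are $\sqrt{M_i}\,B_{ik}\sqrt{M_k}$, where $B_{ik}=\sum_{j\ne i,k}M_j$. Apply (5) to each diagonal block, with $A_j=\sqrt{M_i}M_j\sqrt{M_i}$. Bound the off-diagonal part of $G^2$ by its Hilbert–Schmidt norm. This gives
$$\|G\|^2\le\max_{i<j}Z_{ij}^2+\rho_1+\rho_2,$$
where
$$\rho_1^2=\sum_{i,j,k\text{ distinct}}\operatorname{tr}(M_iM_jM_iM_k),\qquad\rho_2^2=\sum_{i\ne k}\operatorname{tr}(M_iB_{ik}M_kB_{ik}).$$
We have $\mathbb E\operatorname{tr}M_i^2\le1$ and $\mathbb E\operatorname{tr}B_{ik}^2\le n+n^2/d\le2n$. Independence then gives $\mathbb E\rho_1^2\le n^3/d^2$ and $\mathbb E\rho_2^2\le2n^3/d^2$. Finally, $\|G\|\le\max Z_{ij}+\sqrt{\rho_1+\rho_2}$, and Jensen's inequality finishes the proof. ∎

The second reduction works for groups of any fixed size. It is proved in Appendix A.

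**Lemma 4.** *Fix $m\ge1$. Suppose that $d\to\infty$, $n\ge m$ and $\beta_{m+1}\to0$. Then, uniformly over all decodings,*
$$\mathbb E\|S\|\le\mathbb E\max_{|I|=m}\|S_I\|+o(1).$$

Next we bound a single group. The proof of part (a) is the argument for the quantum union bound in Ref. [21].

**Lemma 5.** *Let $|I|=m$.*

*(a) There is $Z_I\ge0$, depending only on $(x_i)_{i\in I}$, with $\mathbb EZ_I^2\le d^{1-m}$ and $\|S_I\|\le m-1+2Z_I/(1+Z_I)$.*

*(b) If $m=3$, then $\mathbb E(\|S_I\|-2)_+^2\le\frac43d^{-2}$.*

*Proof.* Take $I=\{1,\dots,m\}$.

(a) Let $Z_I=\|\sqrt{M_m}\cdots\sqrt{M_1}\|$. Bound it by the Hilbert–Schmidt norm and average over $M_m,\dots,M_1$ in turn. This gives $\mathbb EZ_I^2\le d\cdot d^{-m}$.

Let $\psi$ be a unit top eigenvector of $S_I$, and put
$$\varepsilon=m-\|S_I\|,\qquad\phi_0=\psi,\qquad\phi_j=\sqrt{M_j}\,\phi_{j-1},\qquad w=\|\phi_m\|\le Z_I.$$
Since $0\le\mathbb 1-\sqrt{M_j}\le\mathbb 1-M_j$, the Cauchy–Schwarz inequality gives
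$$1-w\le\Big|\sum_j\langle\psi|\mathbb 1-\sqrt{M_j}|\phi_{j-1}\rangle\Big|\le\sqrt\varepsilon\,\Big(\sum_j\big(\|\phi_{j-1}\|^2-\|\phi_j\|^2\big)\Big)^{1/2}=\sqrt{\varepsilon(1-w^2)}.$$
Hence $1-\varepsilon\le2w/(1+w)$, which proves (a).

(b) Put $B=(M_1+M_2-\mathbb 1)_+$, so that $0\le B\le\mathbb 1$. The Gram block matrix of $M_1,M_2$ is at most the identity plus its off-diagonal part. The positive eigenvalues of that part are the nonzero singular values of $\sqrt{M_1}\sqrt{M_2}$. Hence $\operatorname{tr}B^2\le\operatorname{tr}M_1M_2$, and $\mathbb E\operatorname{tr}M_3B^2\le d^{-2}$.

Let $t=\|B+M_3\|-1$, so that $\|S_I\|-2\le t$. It suffices to show that $\operatorname{tr}M_3B^2\ge\frac34t^2$ when $t>0$.

Let $\psi$ be a unit top eigenvector of $B+M_3$. Put $\phi=M_3\psi=(1+t-B)\psi$ and $a=\langle\psi|\phi\rangle>0$. The Cauchy–Schwarz inequality gives $M_3\ge|\phi\rangle\langle\phi|/a$. From $M_3\ge M_3^2$ we get
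$$\langle\psi|(1+t-B)(B-t)|\psi\rangle=a-\|\phi\|^2\ge0.$$
For $b\in[0,1]$, expanding $(b-t/2)^2(1-b)\ge0$ gives
$$b^2(1+t-b)\ge(t+t^2/4)(b-t)+(3t^2+t^3)/4.$$
Multiply by $1+t-b$, substitute $B$ for $b$, and take the expectation in $\psi$. The result is $\langle\phi|B^2|\phi\rangle\ge\frac34t^2a$, and therefore $\operatorname{tr}M_3B^2\ge\frac34t^2$. ∎

The trivial bound on the maximum of variables $Z_I$ is $(\sum_I\mathbb EZ_I^2)^{1/2}$. Independence of the letters improves it by a factor $\sqrt2$.

**Lemma 6.** *Fix $m\ge2$. For $|I|=m$, let $Z_I\ge0$ depend only on $(x_i)_{i\in I}$, with $\mathbb EZ_I^2\le b$. As $n\to\infty$, with an error term depending only on $n$ and $m$,*
$$\mathbb E\max_IZ_I\le(1+o(1))\sqrt{\tfrac12\tbinom nmb}.$$

*Proof.* Put $T^2=2\binom nmb$ and $\nu(t)=\sum_I\Pr[Z_I>t]$. Then $\int_0^\infty t\,\nu(t)\,dt\le T^2/4$.

Each $I$ meets at most $\frac{m^2}n\binom nm$ sets of size $m$. For $t\ge Tn^{-1/4}$, Markov's inequality shows that (F3) applies to the events $Z_I>t$ with $\delta=m^2/(2\sqrt n)$. Thus
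$$\Pr[\max_IZ_I>t]\le1-e^{-\kappa\nu(t)},\qquad\kappa=1+O(\delta).$$
Maximising over $v\ge0$ shows that, for every $y>0$,
$$1-e^{-v}\le yv+(1-y+y\ln y)\mathbf 1_{y<1}.$$
Use this with $v=\kappa\nu(t)$ and $y=t/T$, and integrate over $t$. Since $\int_0^1(1-y+y\ln y)\,dy=1/4$, we obtain
$$\mathbb E\max_IZ_I\le Tn^{-1/4}+\kappa T/4+T/4=(1+o(1))T/2.\qquad∎$$

Lemmas 3 and 6 together show that, for $n\le d$ and $n\to\infty$,
$$q\le1+(1+o(1))\frac n{2\sqrt d}.\tag{6}$$

### 5.3. Case $1\ll n\ll\sqrt d$

We attain (6) with a *block protocol*. Partition the alphabet into blocks whose sizes are prime powers or $1$, and decompose $\mathbb C^d$ accordingly. On a block of size $k>1$, Bob's basis for position $j$ is MUB number $j\bmod(k+1)$ from (F5).

All $M_j$ are rank-one projectors, so $\|S\|\ge1$. Suppose that $x_i$ and $x_j$ lie in the same block, of size $k>1$. Then
$$\|S\|\ge\begin{cases}1+k^{-1/2}&\text{if }i\not\equiv j\pmod{k+1},\\ 2&\text{if }i\equiv j\pmod{k+1}\text{ and }x_i=x_j.\end{cases}\tag{7}$$
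Small blocks give a large gain rarely, and large blocks give a small gain often. The protocol mixes many block sizes, in the proportions that make Lemma 6 tight.

**Theorem 4.** *If $n\to\infty$ and $n/\sqrt d\to0$, then*
$$\overline P_Q=\frac1n+\frac{1+o(1)}{2\sqrt d},\qquad\overline P_Q-\overline P_{cl}=\frac{1+o(1)}{2\sqrt d}.$$

*Proof.* Put $T=n/\sqrt d$. By (3), $1\le c\le1+T^2/2$. In view of (6), it remains to show that $q\ge1+(1-o(1))T/2$.

Fix an integer $N\ge2$. For $1\le s<N$, choose a prime $k_s\sim(N/sT)^2$, which is possible by the prime number theorem. Then $k_s\to\infty$ and $k_s=O(d/n^2)$. Put a fraction $\alpha_s+o(1)$ of the letters in blocks of size $k_s$, where
$$\alpha_s=\frac{2s^2}{N^2}\ln\Big(1+\frac1s\Big).$$
This is possible because $\sum_s\alpha_s\le\sum_s2s/N^2<1$. The remaining letters form blocks of size $1$.

At most a fraction $1/(k_s+1)$ of the pairs of positions are congruent modulo $k_s+1$. So the expected number of incongruent pairs whose letters share a block of size $k_s$ is
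$$(1+o(1))\frac{n^2}2\cdot\frac{\alpha_sk_s}d\to\ln\frac{s+1}s.$$
Sum this over the indices from $s$ to $N-1$, which gives $\ln(N/s)$. By (F4) and (7),
$$\Pr[\|S\|\ge1+k_s^{-1/2}]\ge1-s/N-o(1).$$
Since $k_s^{-1/2}\sim sT/N$, we conclude that
$$q-1\ge(1-o(1))\frac TN\sum_{s=1}^{N-1}\Big(1-\frac sN\Big)=(1-o(1))\frac{N-1}{2N}\,T.$$
As $N$ is arbitrary, the claim follows. ∎

### 5.4. Case $n\asymp d^{1-1/m}$

Define
$$g_2(\beta)=\sqrt{\beta/2},\qquad g_3(\beta)=\sqrt{2\beta/3},\qquad g_m(\beta)=\frac{2\sqrt\beta}{\sqrt2+\sqrt\beta}\quad(m\ge4).$$

**Theorem 5.** *Fix $m\ge1$ and let $d\to\infty$.*

*(a) Suppose that $\beta_{m+1}\to0$ and, if $m\ge2$, that $\beta_m\to\infty$. Then $q\to m$ and $c\to m$.*

*(b) Suppose that $m\ge2$ and $\beta_m\to\beta\in(0,\infty)$. Then $c\to m-e^{-\beta}$, and*
$$m-e^{-\beta}<\liminf q\le\limsup q\le m-1+\min\{1,g_m(\beta)\}.$$

*Proof.* In both parts $\beta_{m+1}\to0$, so Lemma 4 gives $q\le m+o(1)$. Part (a) follows from Lemma 1 and $q\ge c\ge1$.

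In part (b), the limit of $c$ is given by Lemma 1. For $m=2$ the upper bound follows from (6). For $m=3$ it follows from Lemmas 4, 5(b) and 6. For $m\ge4$ it follows from Lemmas 4, 5(a) and 6, because $y\mapsto2y/(1+y)$ is increasing and concave.

For the lower bound, use the protocol of Section 4.2, but rotate every pair $|2a\rangle,|2a+1\rangle$ at the special positions. Consider two types of $m$-sets of positions.

1. All $m$ positions are ordinary and carry the same letter. Then $\|S\|\ge m$. The expected number of such sets tends to $\nu_1=\beta(1-\eta)^m$.
2. There are $m-1$ ordinary positions carrying the same letter, and one special position carrying a letter of the same pair. The expected number of such sets tends to $\nu_2=2m\eta\beta(1-\eta)^{m-1}$.

With $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, a set of the second type forces
$$\|S\|\ge\big\|(m-1)|0\rangle\langle0|+|+\rangle\langle+|\big\|=\frac{m+\sqrt{(m-1)^2+1}}2=:m-1+t_0,$$
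where $\frac12<t_0<1$. Also, the ordinary positions alone give $\|S\|\ge m-1$ with probability tending to one, by Lemma 1. So (F4) yields
$$\liminf q\ge m-t_0e^{-\nu_1-\nu_2}-(1-t_0)e^{-\nu_1}.$$
At $\eta=0$ the right side equals $m-e^{-\beta}$, and its derivative in $\eta$ is $m\beta e^{-\beta}(2t_0-1)>0$. A small $\eta>0$ gives the strict inequality. ∎

### 5.5. The largest advantage

We can now optimise over the word length.

**Theorem 6.** *For all sufficiently large $d$,*
$$1.11<\sup_{n\ge2}\frac{\overline P_Q}{\overline P_{cl}}<1.12.$$

*Proof.* For the upper bound, take any sequence of pairs $(n,d)$ with $d\to\infty$. Pass to a subsequence along which every $\beta_m$ converges in $[0,\infty]$.

If $\beta_m\to\infty$ for all $m\ge2$, then $\liminf\ln n/\ln d\ge1$, and $q/c\to1$ by Theorem 3. Otherwise let $m\ge2$ be the least index for which the limit $\beta$ is finite. If $\beta=0$, then $q/c\to1$ by Theorem 5(a), applied with $m-1$. If $\beta>0$, Theorem 5(b) gives
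$$\limsup\frac qc\le\frac{m-1+\min\{1,g_m(\beta)\}}{m-e^{-\beta}}.$$
Maximising these explicit functions of one variable gives Table 1.

| $m$ | 2 | 3 | 4 |
|---|---|---|---|
| maximum is below | 1.119 | 1.085 | 1.095 |
| attained near $\beta=$ | 0.13 | 0.22 | 0.21 |

*Table 1. Upper bounds on the ratio at the first three thresholds.*

Increasing $m$ beyond $4$ adds the same amount to the numerator and the denominator, so the ratio stays below $1.095$. This proves the upper bound.

For the lower bound, take $n=\lfloor\sqrt d/2\rfloor$. Then $\beta_2\to1/8$ and $c\to2-e^{-1/8}<1.1176$. Use the block protocol with block sizes $k=4,9,25,81$, containing asymptotic fractions $\alpha_k=0.3,\,0.4,\,0.2,\,0.1$ of the letters, respectively.

For each $k$, the expected numbers of pairs of the two kinds in (7) tend to
$$\frac{\alpha_kk^2}{8(k+1)}\qquad\text{and}\qquad\frac{\alpha_k}{8(k+1)}.$$
Table 2 gives lower bounds on the limiting expected number $\nu(t)$ of pairs for which (7) forces $\|S\|\ge1+t$.

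| $t$ | 1 | 1/2 | 1/3 | 1/5 | 1/9 |
|---|---|---|---|---|---|
| $\nu(t)\ge$ | 0.013 | 0.133 | 0.538 | 1.139 | 2.139 |

*Table 2. Expected numbers of useful pairs in the block protocol.*

By (F4),
$$\liminf q\ge2-\tfrac12e^{-0.013}-\tfrac16e^{-0.133}-\tfrac2{15}e^{-0.538}-\tfrac4{45}e^{-1.139}-\tfrac19e^{-2.139}>1.241.$$
Since $1.241/1.1176>1.11$, the proof is complete. ∎

## 6. Remark

Table 3 compares our results with the bound (1) for large $d$. The last two rows follow from Theorem 3 by solving $h(u)=\ln d$ to leading order.

| Regime | Quantity | Bound (1), leading order | True leading order |
|---|---|---|---|
| $1\ll n\ll\sqrt d$ | $\overline P_Q-1/n$ | $1/\sqrt d$ | $1/(2\sqrt d)$ |
| $n=d$ | $\overline P_Q$ | $1/\sqrt d$ | $\ln d/(d\ln\ln d)$ |
| $n\gg d\ln d$ | $\overline P_Q-1/d$ | $1/\sqrt n$ | $\sqrt{2\ln d/(nd)}$ |

*Table 3. The upper bound of Refs. [9, 10] and the optimal quantum value.*

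The tightness of (1) was raised as a question in Ref. [5]. For large $d$, it is too large by a factor of two in the first regime and by an unbounded factor in the other two.

Our results have limits. We do not determine the exact value of $q$ at the thresholds in Theorem 5(b), or the exact constant in Theorem 6. Theorem 6 is asymptotic, and we give no explicit dimension from which it holds. Small dimensions can do better: at $(n,d)=(2,6)$ the ratio exceeds $1.2$ [4].

## 7. Conclusion

A quantum system beats the optimal classical strategy in every $(n,d)\mapsto1$ RAC with $n,d\ge2$, and two measurements are enough. This proves the conjecture of Ref. [5], although the encoding proposed there has to be changed.

In large dimension the advantage is limited. For long words, no quantum strategy improves on MEID at leading order. The ratio of quantum to classical success is largest for words of length proportional to $\sqrt d$, where it lies between $1.11$ and $1.12$. Direct sums of MUBs in small dimensions come within one per cent of this maximum. The exact quantum value at the thresholds remains open.

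## Appendix A. Proof of Lemma 4

Write $\Lambda=\max_{|I|=m}\|S_I\|$ and $y_0=2(m+1)$. For large $d$ we have $\mu\le d^{-1/(m+1)}$. So (F1) gives
$$\Pr[\|S\|\ge y]\le d\mu^y\le\mu^{y/2}\qquad(y\ge y_0).$$
The event $\|S\|>y_0$ therefore contributes $o(1)$ to $\mathbb E\|S\|$. By taking $t$ in a finite grid of mesh $\varepsilon$, it suffices to prove that for fixed $t\ge0$ and $\varepsilon>0$,
$$\Pr[\Lambda\le t,\ t+\varepsilon\le\|S\|\le y_0]=O(n^{m+1}/d^m).\tag{A.1}$$

*Step 1: expansion.* Fix a smooth, compactly supported real function $f$ that vanishes on $(-\infty,t]$ and equals $1$ on $[t+\varepsilon,y_0]$. For a set $J$ of positions, define
$$D_Jf(A)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(A+S_I),\qquad R_J=D_Jf\Big(\sum_{i<\min J}M_i\Big).$$
Telescoping gives $f(S)=f(0)+\sum_jR_{\{j\}}$. Likewise $R_J=D_Jf(0)+\sum_{i<\min J}R_{J\cup\{i\}}$ for nonempty $J$. Iterating,
$$f(S)=\sum_{|J|\le m}D_Jf(0)+R,\qquad R=\sum_{|J|=m+1}R_J.$$
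On the event in (A.1), the first sum vanishes and $f(S)$ has the eigenvalue $1$. The probability of that event is thus at most $\mathbb E\operatorname{tr}R^2$.

We will show that, with $C$ depending only on $f$ and $m$,
$$|\mathbb E\operatorname{tr}R_JR_{J'}|\le C\,d^{1-|J\cup J'|}.\tag{A.2}$$
There are $O(n^r)$ pairs $(J,J')$ with $|J\cup J'|=r$, and $m+1\le r\le2m+2$. Since $n\le d$, summing (A.2) gives (A.1).

*Step 2: reduction to unitaries.* Put $K=J\cup J'$ and fix the letters outside $K$. Let $\nabla$ be the mixed difference in the variables $(M_j)_{j\in K}$. That is, $\nabla$ is the alternating sum over all ways of replacing some of these variables by zero.

The product $R_JR_{J'}$ vanishes if any one of them is replaced by zero, so it is unchanged by $\nabla$. It is a signed sum of $4^{m+1}$ products $f(S_I)f(S_{I'})$. By Fourier inversion, each such product is an integral of
$$U=e^{i\xi S_I}e^{i\xi'S_{I'}}$$
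against a rapidly decreasing function of $(\xi,\xi')$. Averaging over the letters in $K$ contributes a factor $d^{-|K|}$, and the trace contributes at most $d$. Hence (A.2) follows from
$$\Big\|\sum_{(x_j)_{j\in K}}\nabla U\Big\|\le(T+T^2/2)^{|K|},\qquad T=|\xi|+|\xi'|.\tag{A.3}$$

*Step 3: proof of (A.3).* The argument is in the spirit of Buchholz's proof of the noncommutative Khintchine inequality [22]. The unitary $U$ is the evolution over $[0,T]$ generated by a piecewise constant Hamiltonian
$$H_0(s)+\sum_{j\in K}\sigma_j(s)M_j,\qquad\sigma_j(s)\in\{0,\pm1\},$$
where $H_0$ does not depend on the letters in $K$. Expand $U$ in its absolutely convergent Dyson series in the $M_j$, $j\in K$. The operation $\nabla$ keeps exactly those terms in which every such $M_j$ occurs.

Group these terms by the times $a_j\le b_j$ of the first and last occurrence of each $M_j$. An index either occurs once, in which case the possible times have measure $T$, or at least twice, in which case the possible pairs of times have measure $T^2/2$. The total measure is $(T+T^2/2)^{|K|}$.

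For fixed times, resum all the other occurrences. Up to a scalar of modulus at most one, the result is a time-ordered product of the following form. The matrix $M_j$ is inserted at $a_j$ and at $b_j$, or just once if it occurs once. Between insertions there is unitary evolution under
$$H_0(s)+\sum_{j:\,a_j<s<b_j}\sigma_j(s)M_j.$$
It remains to check that the sum of this product over $(x_j)_{j\in K}$ has norm at most one.

If $M_j$ occurs once, then $x_j$ appears nowhere else, and the sum over $x_j$ replaces $M_j$ by $\mathbb 1$. Otherwise, introduce an auxiliary register $\mathbb C^d$ for $j$ and the map
$$V_j=\sum_a\Pi^j_a\otimes|a\rangle.$$
It is a contraction, since $V_j^\dagger V_j=\sum_a(\Pi^j_a)^2\le\mathbb 1$. Summing over $x_j$ amounts to applying $V_j$ at time $a_j$, applying $V_j^\dagger$ at time $b_j$, and replacing $M_j$ in the intervening Hamiltonians by $\sum_a\Pi^j_a\otimes|a\rangle\langle a|$.

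Doing this for all $j\in K$ writes the sum as a product of contractions and unitaries. This proves (A.3), and with it the lemma. ∎
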